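# One-Bit Policy Gradient Play over Time-Varying Networks in Markov Potential Games: Θ(ε⁻³) Bits Are Sufficient and Necessary

Claude

*Autonomous unpublished manuscript*

Abstract— **We determine how much communication networked agents need to reach a stationary policy in a Markov potential game. Policies depend on the joint parameter, rewards are private, and the state and action spaces are arbitrary. Existing networked policy gradient play sends a real vector of the full parameter dimension over every active link. We design an algorithm that sends one bit per link and time step, under the same assumptions on the game and the network. It finds an ε-stationary point of the potential, nearly as good as the initial point or better, with O(ε⁻³) bits in total. This bound does not depend on the number of policy parameters. An anytime version drives the gradient at the played policy to zero almost surely. We then prove that every protocol for the same task needs Ω(ε⁻³) bits in the worst case, even with unlimited samples and computation.**

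## I. Introduction

In networked multi-agent reinforcement learning, agents learn from private rewards and coordinate through messages to their neighbors. Their policies may have very many parameters, while their links are intermittent and carry few bits. It is therefore important to know whether communication must grow with the size of the policy.

Aydın and Eksin [1] study networked learning in Markov potential games where each policy depends on the joint parameter $\theta\in\mathbb R^M$. Their agents take stochastic gradient steps and average their beliefs about $\theta$ over a time-varying network. Theorem 1 of [1] states that the gradient of the potential at a randomly selected iterate tends to zero in probability; see also [2]. Their later work [3] obtains almost sure convergence and a rate. These algorithms transmit $M$ real numbers per active link and iteration.

We show that a modified algorithm needs no exchange of parameters. A stochastic policy gradient is the product of a vector that every agent can compute and a scalar that only one agent knows. That scalar can be rounded to a bit. We further show that $O(\epsilon^{-2})$ such bits let all agents follow the same ascent path for a constant distance. Unless it meets an $\epsilon$-stationary point, such a path raises the potential by order $\epsilon$, so $O(\epsilon^{-1})$ exchanges suffice.

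The convergence results (Theorems 1 and 2) rest on exact dissemination of bits (Lemma 1), an unbiased one-bit estimator (Lemma 2), and a bound on the progress between exchanges (Lemma 3). For the converse (Theorem 3), we construct $\exp(\Omega(\epsilon^{-3}))$ potentials with disjoint solution sets (Lemma 4). We realize all of them with a single policy class by changing only one agent's reward (Lemma 5).

Much of the literature on Markov potential games concerns independent policies with finite action sets [4], [5]. Xiong and Singh [6] use importance sampling to reduce the number of communication rounds in cooperative games. Several ingredients of our algorithm are known:

- Exchanging scalars in place of vectors appears in evolution strategies with shared seeds [7] and in decentralized actor-critic methods [8].
- Geometric horizons are used in [1], [9], and optimizing offline on importance-weighted episodes is used in [10].
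- Our inner recursion is SPIDER [11]. Related recursions give $O(\epsilon^{-3})$ episodes for a single agent [12]–[14], and [13] controls importance weights by limiting the step length.

The known $\Omega(\epsilon^{-3})$ lower bounds count oracle calls [14], [15]. The bound of [14] permits rewards that depend on the parameter, and its authors note that it does not directly apply to ordinary Markov decision processes. Oracle bounds do not limit communication, since an agent can process many samples before it speaks. Communication lower bounds for convex optimization [16] and finite potential games [17] grow with the size of the problem. Our construction borrows the idea of a chain of hidden vectors from [18], but it must also come from a known policy with bounded score and a parameter-free reward.

The contributions are *i)* convergence over one-bit links with a total communication cost independent of $M$, and *ii)* a lower bound of the same order in $\epsilon$ for all protocols. To our knowledge, this is the first tight bound on the bit complexity of the problem.

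## II. Markov Potential Games

Agents $\mathcal N=\{1,\dots,N\}$, $N\ge2$, observe a common state $s\in\mathcal S$ and choose a joint action $a=(a_1,\dots,a_N)$. The initial state has a fixed distribution, and transitions follow an unknown kernel that depends on $(s,a)$. Only agent $i$ observes the reward $r_i(s,a)$. None of the spaces needs to be finite.

Agent $i$ owns the block $\theta_i$ of $\theta\in\mathbb R^M$. Its policy is a positive density $\pi_{i,\theta}(a_i|s)$ with respect to a fixed measure, and it may depend on all of $\theta$. The joint policy is $\Pi_\theta(a|s)=\prod_i\pi_{i,\theta}(a_i|s)$. For a discount factor $\gamma\in(0,1)$, the value functions are

$$u_i(\theta)=\mathbb E_{\Pi_\theta}\Big[\sum_{h=0}^\infty\gamma^h r_i(s_h,a_h)\Big].\tag{1}$$

We write $\nabla_i$ for the gradient with respect to $\theta_i$.

**Definition 1 ([1, Definition 2])** *The game is a differentiable Markov potential game if some differentiable $u:\mathbb R^M\to\mathbb R$ satisfies*

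$$\nabla_iu(\theta)=\nabla_iu_i(\theta)\quad\text{for all }i\in\mathcal N,\ \theta\in\mathbb R^M.\tag{2}$$

The information available to the agents is that of [1]. They know the policy class and a common initial point $\theta_0$. They share a random seed, and they see the joint action, which the gradient formula of [1] also requires. Since an agent needs the whole parameter to act, every agent must end with a copy of a point of the following kind.

**Definition 2** *A point $\theta$ is an $(\epsilon,\delta)$-solution if*

$$\|\nabla u(\theta)\|\le\epsilon\quad\text{and}\quad u(\theta)\ge u(\theta_0)-\delta.\tag{3}$$

We treat $\delta$ as a small constant. The second condition says that learning has not made the policy appreciably worse. Without it, minimizing the potential would count as success.

## III. Policy Gradient Play with One-Bit Messages

### A. Policy Gradient Estimation

Let $R$ bound the absolute rewards, and put $\bar R=R/(1-\gamma)$. In an *episode at $\vartheta$*, the agents draw $H$ from the shared seed, with $\mathbb P(H=h)=(1-\gamma)\gamma^h$ for $h\ge0$. They play $\Pi_\vartheta$ to generate $(s_0,a_0,\dots,s_H,a_H)$. Agent $i$ then draws a sign $b_i\in\{-1,1\}$ with conditional mean $r_i(s_H,a_H)/R$. Define

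$$W(\theta)=\prod_{h=0}^H\frac{\Pi_\theta(a_h|s_h)}{\Pi_\vartheta(a_h|s_h)},\qquad g(\theta)=\bar R\,\big(b_i\nabla_iW(\theta)\big)_{i\in\mathcal N}.\tag{4}$$

Every agent knows the function $W$. An agent that learns the $N$ signs can therefore evaluate $g$ at any point.

**Remark 1** *In our algorithm all agents hold the same $\vartheta$. If actions are sampled from the shared seed, each agent can reproduce the joint action from the state. Observing the other agents' actions is then unnecessary.*

### B. Bit Exchange and Communication

At time $t$, the agents communicate over an undirected graph $(\mathcal N,\mathcal E_t)$. Let $\mathcal E_\infty$ be the set of edges that are present infinitely often. We keep the two connectivity assumptions of [1]. No consensus weights are needed.

**Assumption 1** *The graph $(\mathcal N,\mathcal E_\infty)$ is connected.*

**Assumption 2** *Each edge of $\mathcal E_\infty$ is present at least once in every $T_B$ consecutive time steps.*

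To *flood* a sign of agent $j$, every agent keeps a binary flag. Initially the flag of $j$ encodes the sign and all other flags are zero. At each step, every agent sends its flag to its current neighbors, and sets its flag to one if it receives a one.

**Lemma 1 (Exact Dissemination)** *Under Assumptions 1–2, all flags equal the initial flag of $j$ after $D=(N-1)T_B$ steps.*

*Proof:* If that flag is zero, no flag changes. Otherwise, while some flag is zero, an edge of $\mathcal E_\infty$ joins a raised flag to a zero flag. The number of raised flags thus grows in every $T_B$ steps. ■

Algorithm 1 converts a batch of episodes into an ascent path of length at most $\rho$, a constant fixed in (5). Algorithm 2 alternates between play and communication. From here on, $\theta_k$ denotes the joint parameter after phase $k$.

**Algorithm 1** Local Ascent

1. **Input:** a point $\vartheta$, an integer $m$, a threshold $\tau>0$, and $2m^2$ episodes at $\vartheta$ with their signs.
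2. Split the episodes into batch $0$ of size $m^2$ and batches $1,\dots,m$ of size $m$.
3. Set $y_0=\vartheta$, and let $d_0$ be the average of $g(y_0)$ over batch $0$.
4. **For** $l=0,\dots,m-1$:
   - If $\|d_l\|\le\tau$, **return** $y_l$.
   - Set $y_{l+1}=y_l+(\rho/m)\,d_l/\|d_l\|$.
   - Let $d_{l+1}$ be $d_l$ plus the average of $g(y_{l+1})-g(y_l)$ over batch $l+1$.
5. **Return** $y_m$.

**Algorithm 2** One-Bit Networked Policy Gradient Play

**For** phases $k=1,2,\dots$:

1. Play $2m_k^2$ independent episodes at $\theta_{k-1}$.
2. Flood the $2Nm_k^2$ signs one after another, in a fixed order.
3. Each agent computes $\theta_k$ by Algorithm 1 with inputs $\theta_{k-1},m_k,\tau_k$.

All agents apply the same deterministic map to the same data, so their copies of $\theta_k$ coincide. Counting each episode and each communication round as a time step, phase $k$ lasts $2m_k^2(1+ND)$ steps.

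## IV. Convergence of One-Bit Policy Gradient Play in Markov Potential Games

The next two conditions are Assumptions 5 and 6 of [1]. We state the second for the joint policy, which multiplies the constants of [1] by at most $N^{3/2}$.

**Assumption 3** *$|r_i(s,a)|\le R$ for all $i,s,a$.*

**Assumption 4** *For all $s,a$, the score $\nabla\log\Pi_\theta(a|s)$ exists, has norm at most $B$, and is $\mathcal L$-Lipschitz in $\theta$.*

Define

$$\rho=\frac{\ln(1/\gamma)}{4B},\qquad Y=\bar R\,(B+B^2+\mathcal L)(H+1)^2\gamma^{-(H+1)/4},\tag{5}$$

and put $L=(\mathbb EY^2)^{1/2}$, $\sigma=3L(1+\rho)$ and $\Delta=2N\bar R$. The constant $L$ is finite because $\sum_h(h+1)^4\gamma^{h/2}<\infty$. None of these quantities involves $M$.

**Lemma 2 (Unbiased and Smooth Estimates)** *Suppose Assumptions 3–4 hold. For an episode at $\vartheta$ and any $\theta,\theta'$ within distance $\rho$ of $\vartheta$,*

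$$\mathbb Eg(\theta)=\nabla u(\theta),\qquad\|g(\theta)\|\le Y,\qquad\|g(\theta)-g(\theta')\|\le Y\|\theta-\theta'\|.\tag{6}$$

*Moreover, $\nabla u$ is $L$-Lipschitz on $\mathbb R^M$, and $\sup u-\inf u\le\Delta$.*

*Proof:* The vector $\nabla\log W$ has norm at most $B(H+1)$ and is $\mathcal L(H+1)$-Lipschitz. Since $W(\vartheta)=1$, we have $W\le\gamma^{-(H+1)/4}$ on the ball of radius $\rho$. On this ball, $\nabla W=W\nabla\log W$ is therefore bounded by $B(H+1)\gamma^{-(H+1)/4}$, and its Lipschitz constant is at most $(B^2+\mathcal L)(H+1)^2\gamma^{-(H+1)/4}$. Multiplying blocks by signs preserves norms, which gives both inequalities in (6).

By the law of $H$ and a change of measure,

$$u_i(\theta)=\frac{\mathbb E_{\Pi_\theta}[r_i(s_H,a_H)]}{1-\gamma}=\bar R\,\mathbb E_{\Pi_\vartheta}[b_iW(\theta)].$$

On the ball of radius $2\rho$, $\|\nabla W\|$ is at most the integrable variable $B(H+1)\gamma^{-(H+1)/2}$. We may thus differentiate under the expectation, and (2) gives $\mathbb Eg=\nabla u$.

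By (6), $\nabla u$ is $L$-Lipschitz on every ball of radius $\rho$, and hence on $\mathbb R^M$. Finally, $u-u_i$ does not depend on block $i$. Changing one block therefore changes $u$ by at most $2\bar R$, and there are $N$ blocks. ■

Call phase $k$ *full* if Algorithm 1 makes all $m_k$ steps. Let

$$S_k=\frac{\rho}{2m_k}\sum_l\|d_l\|,$$

where the sum is over the steps $y_l\to y_{l+1}$ made in that phase. A full phase has $S_k\ge\rho\tau_k/2$.

**Lemma 3 (Progress in a Phase)** *Suppose Assumptions 1–4 hold. There are random variables $Z_k\ge0$ with $\mathbb EZ_k^2\le\sigma^2/m_k^2$ such that $\|d_l-\nabla u(y_l)\|\le Z_k$ throughout phase $k$. With $X_k=\rho(Z_k-\tau_k/2)_+$,*

$$u(\theta_k)-u(\theta_{k-1})\ge S_k-X_k,\qquad\mathbb EX_k\le\frac{\rho\sigma^2}{2\tau_km_k^2}.\tag{7}$$

*If phase $k$ is not full, then $\|\nabla u(\theta_k)\|\le\tau_k+Z_k$.*

*Proof:* Condition on the earlier phases and drop the index $k$. Let $\xi_l=d_l-\nabla u(y_l)$, held constant after the algorithm returns. Every $y_l$ lies within $\rho$ of $\vartheta$, and $y_{l+1}$ depends only on batches $0,\dots,l$. By Lemma 2, $(\xi_l)$ is a martingale with

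$$\mathbb E\|\xi_0\|^2\le\frac{L^2}{m^2},\qquad\mathbb E\|\xi_{l+1}-\xi_l\|^2\le\frac{L^2\rho^2}{m^3}.$$

Doob's inequality gives $\mathbb E\max_l\|\xi_l\|^2\le4L^2(1+\rho^2)/m^2$. Hence $Z=\max_l\|\xi_l\|+L\rho/(2m)$ satisfies $\mathbb EZ^2\le\sigma^2/m^2$.

A step is made only when $\|d_l\|>\tau$. Smoothness of $u$ then yields

$$u(y_{l+1})-u(y_l)\ge\frac\rho m\big(\|d_l\|-Z\big)\ge\frac{\rho}{2m}\|d_l\|-\frac Xm.$$

Summing over at most $m$ steps proves the first part of (7). The second part follows from $(Z-\tau/2)_+\le Z^2/(2\tau)$. A phase that is not full returns a point with $\|d_l\|\le\tau$, which proves the last claim. ■

**Theorem 1 (Dimension-Free Communication)** *Suppose Assumptions 1–4 hold, and let $\epsilon,\delta\in(0,1)$. Run $K$ phases of Algorithm 2 with*

$$K=\Big\lceil\frac{8\Delta}{\rho\epsilon\delta}\Big\rceil,\qquad\tau_k=\tau=\frac\epsilon2,\qquad m_k=m=\Big\lceil\frac{2\sigma}{\epsilon}\sqrt{\frac{2(2+2\Delta+\rho)}{\delta^3}}\Big\rceil.$$

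*Draw $\kappa$ uniformly from $\{1,\dots,K\}$, independently of the run, using the shared seed. Then $\theta_\kappa$, which every agent holds, is an $(\epsilon,\delta)$-solution with probability at least $1-\delta$.*

*The run takes $O(\epsilon^{-3})$ time steps, and each agent sends and receives $O(\epsilon^{-3})$ bits. The implied constants depend only on $\delta,N,T_B,R,B,\mathcal L,\gamma$.*

*Proof:* Put $q=\sigma^2/(\tau m)^2$, so that $\mathbb EX_k\le\rho\tau q/2$. Summing (7) and taking expectations gives

$$\frac{\rho\tau}{2}\sum_{k=1}^K\mathbb P(\text{phase }k\text{ is full})\le\Delta+\frac{K\rho\tau q}{2}.$$

Thus phase $\kappa$ is full with probability at most $\delta/2+q$. Markov's inequality gives $\mathbb P(Z_\kappa>\tau)\le q$. Since $K\rho\tau\le4\Delta/\delta+\rho$, it also gives

$$\mathbb P\Big(\sum_{k=1}^KX_k>\delta\Big)\le\frac{K\rho\tau q}{2\delta}\le\frac{(2\Delta+\rho)q}{\delta^2}.$$

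These three events have total probability at most $\delta/2+(2+2\Delta+\rho)q/\delta^2\le\delta$. Outside them, Lemma 3 gives $\|\nabla u(\theta_\kappa)\|\le2\tau=\epsilon$ and $u(\theta_\kappa)\ge u(\theta_0)-\delta$.

The run lasts $2Km^2(1+ND)=O(\epsilon^{-3})$ steps. In each step, an agent sends at most one bit to each neighbor and receives at most one from each. ■

On wider links, the floods of a phase can run in parallel. The time then falls to $K(2m^2+D)=O(\epsilon^{-3}+D\epsilon^{-1})$, whose first term does not depend on the graphs.

The next result needs no target accuracy. It implies the convergence in probability of the gradient obtained in [1, Theorem 1], now over one-bit links.

**Theorem 2 (Almost Sure Convergence)** *Suppose Assumptions 1–4 hold, and take $m_k=k$ and $\tau_k=\ln^2(k+1)/k$. Almost surely, $\nabla u(\theta_k)\to0$, and $\|\nabla u(\theta_k)\|\le2\tau_k$ for all $k$ outside a set of density zero. The first $k$ phases use $O(k^3)$ bits.*

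*Proof:* By Lemma 3, $\sum_k\mathbb EX_k$ and $\sum_k\mathbb EZ_k^2$ are finite. Summing (7) shows that $\sum_k\mathbb ES_k$ is finite too. Hence $S_k\to0$ and $Z_k\to0$ almost surely.

On this event, suppose $\|\nabla u(\theta_{k-1})\|\ge e>0$ for infinitely many $k$. Put $\ell=\min\{\rho,e/(2L)\}$. For large such $k$, every $y_l$ within distance $\ell$ of $\theta_{k-1}$ has

$$\|d_l\|\ge e/2-Z_k\ge e/4>\tau_k.$$

The phase therefore makes at least $\ell m_k/\rho$ steps with $\|d_l\|\ge e/4$. This gives $S_k\ge\ell e/8$, a contradiction.

If $\|\nabla u(\theta_k)\|>2\tau_k$, then phase $k$ is full or $Z_k>\tau_k$. Consequently,

$$\sum_k\frac{\mathbb P(\|\nabla u(\theta_k)\|>2\tau_k)}{k}\le\sum_k\Big(\frac{2\,\mathbb ES_k}{\rho\ln^2(k+1)}+\frac{\sigma^2}{k\ln^4(k+1)}\Big)<\infty.$$

The corresponding series of indicators converges almost surely, and Kronecker's lemma gives the density claim. Phase $k$ uses $O(k^2)$ bits, which gives the last claim. ■

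## V. A Matching Lower Bound on Communication

We now allow arbitrary protocols. Agents may play any actions for any length of time, share randomness, and know their own reward functions in advance. As usual in communication complexity, silence carries no information: the timing and length of a message are determined by the graph sequence and by what its receiver has already seen.

### A. Potentials with Disjoint Solution Sets

For every $n$, there is a code $\mathcal C_n\subset\{\pm n^{-1/2}\}^n$ with at least $e^{n/8}$ words and pairwise Hamming distances at least $n/4$. Indeed, by Hoeffding's inequality, each greedily chosen word excludes at most a fraction $e^{-n/8}$ of the cube. The words are unit vectors with pairwise Euclidean distances at least $1$.

Fix an integer $K\ge1$ and let $\mathcal C=\mathcal C_{K^2}$. The hidden information is $v=(v_1,\dots,v_K)\in\mathcal C^K$. The variables are $x=(x_1,\dots,x_K)$, with $x_k\in\mathbb R^{K^2}$, and a scalar depth $z$. We write $x_{1:k}$ for the first $k$ blocks.

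Fix the following smooth functions, independently of $K$:

- $\phi$ equals $1$ on $(-\infty,1/6]$, equals $0$ on $[1/3,\infty)$, and has $\phi'<0$ in between.
- $\zeta$ takes values in $[0,1]$, equals $1$ on $[-1,0]$, and vanishes outside $[-2,1]$.
- $\beta$ takes values in $[0,1]$, equals $1$ on $(-\infty,2]$, and vanishes on $[3,\infty)$.
- $\chi$ is nondecreasing, equals the identity on $(-\infty,5]$, and is constant on $[6,\infty)$.

Let $\psi(s)=\int_{-\infty}^s(1-|t|)_+\,dt$. Let $G(z)=(z-\frac12)^2$ on $[0,1]$ and $G(z)=|z-\frac12|-\frac14$ elsewhere. Define

$$P=G(z)+\sum_{k=1}^K(\|x_k\|-1)_+^2,\qquad J_v=\frac12\sum_{k=1}^K\zeta(z-k)\,\beta(\|x_k\|)\,\|x_k-v_k\|^2,$$

$$F_v(x,z)=-K\chi(P/K)+2\sum_{k=1}^K\psi(z-k)\,\phi(\|x_{1:k}-v_{1:k}\|)-\eta J_v.\tag{8}$$

At most four terms of $J_v$ are nonzero near any point. We can therefore fix an absolute constant $\eta>0$ such that $\eta J_v\le1/4$ and $\eta\|\nabla J_v\|\le1/4$ everywhere.

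The gradient of $F_v$ increases the depth while the blocks passed so far are correct, and decreases it otherwise. The term $J_v$ pulls the block at the current depth toward its codeword.

**Lemma 4 (Solutions Reveal the Hidden Vector)** *There is an absolute constant $c_0>0$ such that $\|\nabla F_v(x,z)\|\le c_0$ and $F_v(x,z)\ge F_v(0,0)-K$ together imply $\|x-v\|<1/3$.*

*Proof:* Choose $c_0\le1/4$ so small that

$$\|\phi'\|_\infty\,c_0/\eta\le1/8,\qquad c_0<\min\{|\phi'(s)|:1/4\le\phi(s)\le7/8\}.\tag{9}$$

*Step 1: the cutoffs are inactive.* We have $F_v(0,0)\ge-1/2$ and $F_v\le2K-K\chi(P/K)$. Hence $\chi(P/K)\le4$, and the first term of (8) equals $-P$ near $(x,z)$.

Suppose $\|x_k\|\ge2$ for some $k$. Then all terms of the middle sum that involve $x_k$ vanish nearby, so $\|\nabla_{x_k}F_v\|\ge2-1/4>c_0$. Thus $\|x_k\|<2$ for all $k$, and every factor $\beta$ equals $1$ nearby.

*Step 2: no cancellation toward $v$.* Move any set of blocks along the straight segment toward their codewords. No distance $\|x_k-v_k\|$ or $\|x_{1:k}-v_{1:k}\|$ increases. Nor does $(\|x_k\|-1)_+^2$, which is convex and is minimized at $v_k$. Every summand of $F_v$ therefore has a nonnegative derivative in this direction. At unit speed their sum is at most $c_0$, so each of them is at most $c_0$.

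*Step 3: the depth.* Put $\lambda_0=0$ and $\lambda_k=\|x_{1:k}-v_{1:k}\|$. Let $q_k=\phi(\lambda_k)$ for $0\le k\le K$, $q_k=1$ for $k<0$, and $q_k=0$ for $k>K$. The sequence $(q_k)$ is nonincreasing.

Now let $k=\lfloor z\rfloor$ and $s=z-k$. Since $-G'(z)=2\sum_{l\le0}\psi'(z-l)-1$,

$$\partial_zF_v=2\big[(1-s)q_k+sq_{k+1}\big]-1-\eta\,\partial_zJ_v.$$

The bracket must lie in $[1/4,3/4]$. Hence $q_k\ge1/4$ and $q_{k+1}\le3/4$, which forces $0\le k\le K$.

*Step 4: the depth is maximal.* Suppose $k<K$. Since $\zeta(z-k-1)=1$, Step 2 applied to block $k+1$ gives $\eta\|x_{k+1}-v_{k+1}\|\le c_0$. By (9), $q_k-q_{k+1}\le1/8$, so $q_k\in[1/4,7/8]$. In particular, $k\ge1$ and $\lambda_k>0$.

Apply Step 2 to blocks $1,\dots,k$. The $k$-th term of the middle sum has derivative

$$2\psi(s)|\phi'(\lambda_k)|\ge|\phi'(\lambda_k)|>c_0,$$

a contradiction. Therefore $k=K$. Then $q_K\ge1/4$, which gives $\|x-v\|<1/3$. ■

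### B. Realization by a Single Policy Class

**Lemma 5 (Realization)** *There are absolute constants $A\ge1$, $B_0$ and $\mathcal L_0$ with the following property. For every $K$, there are a finite action set, a policy $\pi_{x,z}$ that does not depend on $v$, and rewards $r_v(a)\in\{-1,1\}$ such that*

$$\sum_a\pi_{x,z}(a)\,r_v(a)=\frac{F_v(x,z)}{3AK}\quad\text{for all }v\in\mathcal C^K.\tag{10}$$

*The score of this policy is bounded by $B_0$ and is $\mathcal L_0$-Lipschitz.*

*Proof:* Call a function *regular* if its values, its gradient and the Lipschitz constant of its gradient are bounded by absolute constants.

Define probabilities $p_k(z)\propto\exp(-\sqrt{1+(z-k)^2})$ on $\{1,\dots,K\}$. The first and second derivatives of $\log p_k$ are bounded by $2$ and $3$. Also, $p_k(z)\ge e^{-\sqrt5}/4$ when $|z-k|\le2$. For $w\in\mathcal C^k$ and $1\le j\le K^2$, set

$$f_0=-\chi(P/K)-\frac{\eta}{2K}\sum_k\zeta(z-k)\beta(\|x_k\|)(\|x_k\|^2+1),$$

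$$f_w=2\psi(z-k)\,\phi(\|x_{1:k}-w\|),\qquad f_{k,j}=\frac{\eta\,\zeta(z-k)\,\beta(\|x_k\|)\,x_{k,j}}{p_k(z)}.$$

Expanding the squares in $J_v$ and using $\|v_k\|=1$ gives

$$F_v=Kf_0+\sum_kf_{v_{1:k}}+\sum_{k,j}p_k(z)\,v_{k,j}\,f_{k,j}.\tag{11}$$

The functions $f_w$ and $f_{k,j}$ are regular, because the radial cutoffs are constant near their centers and vanish outside bounded balls. For fixed $k$, the functions $f_w$ with $w\in\mathcal C^k$ have disjoint supports. Hence $\sum_{w\in\mathcal C^k}b_wf_w$ is regular for every choice of signs $b_w$. Finally, $\nabla P$ is $2$-Lipschitz, and $\|\nabla P\|^2\le1+4P\le25K$ wherever $P\le6K$. This makes $\chi(P/K)$ regular, and so $f_0$ is regular.

Choose $A\ge1$ so that all these functions are bounded by $A/2$ in absolute value. The policy selects one of three types uniformly. The action records the type and everything drawn for it.

1. Draw a sign $b$ with mean $f_0/A$. The reward is $b$.
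2. Draw $k$ uniformly from $\{1,\dots,K\}$. Draw a sign vector $(b_w)_{w\in\mathcal C^k}$ with probability $2^{-|\mathcal C|^k}(1+\sum_wb_wf_w/A)$. The reward is $b_{v_{1:k}}$.
3. Draw $k$ with probability $p_k(z)$, draw $j$ uniformly from $\{1,\dots,K^2\}$, and draw a sign $b$ with mean $f_{k,j}/A$. The reward is $Kv_{k,j}b\in\{-1,1\}$.

The expected rewards of the three types are the three terms of (11), each divided by $AK$. This proves (10).

Each action probability is a positive constant times either $1+f/A$ or $p_k(z)(1+f/A)$, where $f$ is regular and $|f/A|\le1/2$. Its logarithm therefore has a bounded and Lipschitz gradient, with absolute constants. ■

**Theorem 3 (Necessary Communication)** *There is an absolute constant $c>0$ with the following property. For all $N\ge2$, $\gamma\in(0,1)$ and $K\ge1$, there is a finite family of differentiable Markov potential games with a common policy class and $M=K^3+N$. They satisfy Assumptions 3–4 with $R=1$, $B=B_0$ and $\mathcal L=\mathcal L_0$.*

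*Let $\epsilon\le c/K$, $\delta\le c$ and $\theta_0=0$, and fix any graph sequence. Suppose that a protocol delivers at most $\Lambda$ bits to agent 2, and that in every game of the family agent 2 outputs an $(\epsilon,\delta)$-solution with probability at least $1/2$. Then*

$$\Lambda\ge K^3/6-1.$$

*In particular, $K=\lfloor c/\epsilon\rfloor$ gives $\Lambda=\Omega(\epsilon^{-3})$.*

*Proof:* The games have one state. Agent 1 owns $(x,z)$, and every other agent owns one unused coordinate. Agent 2 has the actions and the policy of Lemma 5, while all other agents have a single action. Agent 1 receives $r_v(a_2)$, and all other rewards are zero. Then (2) holds with

$$u=u_1=\frac{F_v}{3AK(1-\gamma)}.$$

Take $c=c_0/(3A)$. Every $(\epsilon,\delta)$-solution then meets the hypotheses of Lemma 4. Distinct elements of $\mathcal C^K$ are at distance at least $1$, so no point solves two games of the family.

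Draw $v$ uniformly, and condition on all the random seeds of the protocol. Agent 2 sees a constant state, zero rewards, and constant actions of the others. Its output is therefore a function of the bits it receives, and takes at most $2^\Lambda$ values. Each value solves at most one game, so the success probability is at most

$$2^\Lambda|\mathcal C|^{-K}\le2^\Lambda e^{-K^3/8}.$$

This is at least $1/2$ only if $\Lambda\ge K^3/(8\ln2)-1\ge K^3/6-1$. ■

Rescaling the parameters and rewards gives the same order for any prescribed positive $R,B,\mathcal L$. For every sufficiently small fixed $\delta$, Theorems 1 and 3 thus show that the worst-case cost of an $(\epsilon,\delta)$-solution, over all dimensions, is $\Theta(\epsilon^{-3})$ bits.

**Remark 2** *Smoothness of the potential alone cannot give a dimension-free bound. For $u(\theta)=\exp(-\|\theta-v\|^2/2)$ with $v\in\mathcal C_M$ and $\theta_0=0$, every $(1/5,1/10)$-solution lies within $2/5$ of $v$. Conveying one takes $\Omega(M)$ bits. Theorem 1 avoids this cost because the unknown reward enters the gradient through a known score of bounded norm.*

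**Remark 3** *Theorem 3 uses the second condition in (3), and we do not know whether the exponent $3$ is necessary without it. The exponent $2$ is. In the same two-role game, let $x\in\mathbb R^n$ and $v\in\mathcal C_n$. Agent 2 draws $j$ uniformly. With equal probabilities, it then draws a sign $b$ of mean $\frac12\cos x_j$, rewarded by $b$, or a sign $b$ of mean $\frac12\sin x_j$, rewarded by $\sqrt n\,v_jb$. The $j$-th partial derivative of the expected stage reward is $(\sqrt n\,v_j\cos x_j-\sin x_j)/(4n)$. For two distinct codewords, the squared gradient norms sum to at least $1/(32n)$ at every point. No point is then $\epsilon$-stationary for both when $\epsilon<1/(8\sqrt n)$, and the same count gives $\Omega(\epsilon^{-2})$ bits.*

## VI. Conclusion

Networked agents can reach stationary policies in Markov potential games by exchanging one randomized bit of each reward per episode. The resulting algorithm works over one-bit time-varying links and finds an $(\epsilon,\delta)$-solution with $O(\epsilon^{-3})$ bits, independently of the number of parameters. Its anytime version drives the gradient to zero almost surely. No protocol improves the exponent for this task. We have not optimized the dependence on $N$, $T_B$, $\gamma$ or $\delta$, and the optimal dependence on them remains open.
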